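\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\restylefloat{table}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Nb}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bn}{\Vert\mathbf{b}\Vert_1}

\begin{document}

\title{A Short Convergence Proof for Cyclic Joint LP Decoding of LDPC Codes and Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the iterative solver of Kim and Pfister for joint linear-programming (LP) decoding of a low-density parity-check (LDPC) code and a finite-state channel. Their main theorem says that, with a cyclic schedule and suitable parameters, finitely many iterations yield a feasible point whose cost is arbitrarily close to the LP optimum. We give a short, self-contained proof in the same setting, where branch metrics are finite and every check has degree at least three. The messages define one distribution on trellis paths and one for each check. A relative-entropy identity shows that the bit marginals of these distributions come to agree. A single explicit formula then both removes the remaining disagreement and cancels the messages from the cost estimate. The proof needs no strong duality, no convergence theorem for coordinate descent, and no bound on the messages. It covers the exact block update of the original analysis for all smoothing constants $K_1,K_2>0$. It also covers the one-pass update of the original pseudocode when $K_1/K_2$ exceeds the largest bit degree.
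\end{abstract}

\section{Introduction}

\subsection{Motivation and Problem Statement}

Linear-programming (LP) decoding was introduced by Feldman et al.\ \cite{Feldman} and carried over to channels with memory by Flanagan \cite{Flanagan} and by Kim and Pfister \cite{KP}. General LP solvers are slow on long codes, so one would like to solve the decoding LP by message passing. For memoryless channels, Vontobel and Koetter proposed coordinate ascent on a softened dual problem \cite{VK}, and Burshtein showed how to extract a nearly optimal feasible point from such an iteration \cite{Burshtein}. Kim and Pfister found the corresponding algorithm for a finite-state channel (FSC). Their main result \cite[Theorem 32]{KP} is that its cyclic version solves the joint LP to any prescribed accuracy in finitely many steps.

The only proof of this theorem that we know is the original one. It passes through three dual problems and a softened primal problem, solves the Karush--Kuhn--Tucker equations, and invokes a convergence theorem for block coordinate descent. For feasibility, and for the final estimates involving the size of the messages, it refers to \cite{Burshtein}. Our goal is to prove the theorem directly. The only inequalities of information theory that we need are those of Gibbs and Pinsker.

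\subsection{Notation}

We mostly keep the notation of \cite{KP}. The code has bits $i=1,\ldots,N$ and checks $j=1,\ldots,M$, with neighborhoods $\Nb(i)$ and $\Nb(j)$. The largest bit and check degrees are $d_v$ and $d_c$, and $\E_j$ is the family of even-sized subsets of $\Nb(j)$. With $R\triangleq1-M/N$ and $\bar\Nb\triangleq\sum_j|\Nb(j)|/N$, we have
\begin{equation}
L\triangleq\sum_j\ln|\E_j|=\sum_j(|\Nb(j)|-1)\ln2\le N(1-R+\bar\Nb)\ln2.\label{eq:L}
\end{equation}

Section $i$ of the channel trellis is a set $\T_i$ of at most $O$ edges. An edge $e\in\T_i$ runs from state $s(e)$ to state $s'(e)$ and carries an input bit $x(e)$ and a branch metric $b_{i,e}$. A path $\pi=(e_1,\ldots,e_N)$ has inputs $x_i=x(e_i)$ and cost $b(\pi)\triangleq\sum_ib_{i,e_i}$. We write $\bn\triangleq\sum_{i,e}|b_{i,e}|$.

Entropy $H(\cdot)$ and relative entropy $\KL(\cdot\Vert\cdot)$ are in nats. A number $a\in[0,1]$ also stands for the binary distribution with $a(1)=a$ and $a(0)=1-a$. \emph{Pinsker's inequality} states that $\KL(a\Vert a')\ge2(a-a')^2$. \emph{Gibbs' inequality} states that $\KL\ge0$. Equivalently, for $K>0$ and a function $\phi$ on a finite set, the distribution proportional to $\exp(-K\phi)$ minimizes $\mathbb{E}_\nu[\phi]-H(\nu)/K$ over all distributions $\nu$ (e.g., see \cite{CT}).

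\subsection{Background: The Joint LP and Its Approximation}

The joint LP decoder solves Problem-P in Table \ref{tab:P}, whose minimum is denoted by $P^*$. The softened problem of \cite{KP}, called Problem-PS, has the same constraints. It subtracts $\sum_jH(w_j)/K_1+H(g_p)/K_2$ from the objective, where $g_p$ is one fixed section of $\mathbf{g}$.

\begin{table}[t]
\caption{Primal Problem (Problem-P)}\label{tab:P}
\[
\min_{\mathbf{g},\mathbf{w}\ge0}\ \sum_i\sum_{e\in\T_i}b_{i,e}g_{i,e}
\]
subject to
\begin{align*}
\sum_{e\in\T_1}g_{1,e}=1,\qquad\sum_{\B\in\E_j}w_{j,\B}&=1&&\text{for all }j,\\
\sum_{e\in\T_i:\,s'(e)=k}g_{i,e}&=\sum_{e\in\T_{i+1}:\,s(e)=k}g_{i+1,e}&&\text{for all }i<N\text{ and all states }k,\\
\sum_{\B\in\E_j:\,\B\ni i}w_{j,\B}&=\sum_{e\in\T_i:\,x(e)=1}g_{i,e}&&\text{for all }i\text{ and }j\in\Nb(i).
\end{align*}
\end{table}

Two assumptions are in force throughout.
\begin{itemize}
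\item (A1) Every check has degree at least three.
\item (A2) The branch metrics are finite, and the trellis has a path $\pi^0$ with all inputs $0$ and a path $\pi^1$ with all inputs $1$.
\end{itemize}
Both belong to the original setting. The first is the hypothesis of \cite[Lemma 28]{KP}, on which the theorem there rests. For the second, the original bound contains $\bn$, and every state of an FSC has an outgoing edge for each input.

The theorem of Kim and Pfister asserts that, for sufficiently small $\epsilon$ and sufficiently large $K_1,K_2$, finitely many cyclic iterations give a feasible point whose cost $\tilde P_\epsilon$ satisfies
\begin{equation}
0\le\frac{\tilde P_\epsilon-P^*}{N}\le\frac{(1-R+\bar\Nb)\ln2}{K_1}+\frac{\ln O}{K_2N}+\epsilon\left(\frac{3\bn}{N}+C\right).\label{eq:KP}
\end{equation}
Here cost means the objective of Problem-P, and $C\ge0$ is an unspecified constant that accounts for the size of the messages. We prove \eqref{eq:KP} with $C=0$ and with $2$ in place of $3$.

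\subsection{Outline of the Paper}

Section \ref{sec:LP} rewrites the joint LP in terms of probability distributions and gives the formula used for rounding. Section \ref{sec:solver} describes the solver and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:concl} concludes, and the Appendix verifies the standard interpretation of the messages.

\section{Joint LP Decoder via Path Distributions}\label{sec:LP}

It is convenient to replace the flow $\mathbf{g}$ by a random path. The only constraints left are then those that tie the trellis to the checks.

\begin{defn}
A \emph{configuration} $z=(\mu,\mathbf{w})$ consists of a distribution $\mu$ on trellis paths and a distribution $w_j$ on $\E_j$ for each $j$. Its bit marginals, \emph{residual} $\rr(z)$, and \emph{cost} are
\[
f_i\triangleq\mu(x_i=1),\qquad q_{i,j}\triangleq w_j(i\in\B),\qquad r_{i,j}(z)\triangleq q_{i,j}-f_i,\qquad b(z)\triangleq\mathbb{E}_\mu[b(\pi)],
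\]
where $j\in\Nb(i)$. It is \emph{feasible} if $\rr(z)=0$. Residuals are measured by $\Vert\rr\Vert\triangleq\max_j\sum_{i\in\Nb(j)}|r_{i,j}|$.
\end{defn}

The edge probabilities $g_{i,e}=\mu(e_i=e)$ of a feasible configuration, together with $\mathbf{w}$, form a feasible point of Problem-P with the same cost. Every feasible point arises in this way: draw $e_1$ from $g_1$, and leave each later state along an edge chosen with probability proportional to its flow. Thus $P^*$ is the least cost of a feasible configuration. Cost and residual are affine in $z$. Since edge probabilities lie in $[0,1]$, the costs of any two configurations differ by at most $\bn$.

The next lemma shows that every small residual can be produced explicitly.

\begin{lem}\label{lem:u}
If $\Vert\boldsymbol\rho\Vert\le\frac12$, then there is a configuration $u(\boldsymbol\rho)$ with residual $\boldsymbol\rho$.
\end{lem}
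\begin{IEEEproof}
Give probability $\frac12$ to each of $\pi^0$ and $\pi^1$, so that $f_i=\frac12$. Let $\sigma_i(\B)$ be $1$ if $i\in\B$ and $-1$ otherwise, and put
\begin{equation}
w_{j,\B}=\frac1{|\E_j|}\Bigl(1+2\sum_{i\in\Nb(j)}\rho_{i,j}\,\sigma_i(\B)\Bigr)\ge0.\label{eq:tilt}
\end{equation}
Under the uniform distribution on $\E_j$, any two of the signs are independent and unbiased, because by (A1) a third bit can fix the parity. Hence $w_j$ sums to one and gives $\sigma_i$ the mean $2\rho_{i,j}$. This says that $q_{i,j}=\frac12+\rho_{i,j}$.
\end{IEEEproof}

\section{Iterative Solver and Its Convergence}\label{sec:solver}

The plan of our proof comes from the analysis of Sinkhorn's algorithm by Altschuler, Weed, and Rigollet \cite{AWR}. They bound the progress of each step with Pinsker's inequality, and they compare the last iterate with a point that violates the constraints by the same amount. The principle behind this comparison goes back to Everett \cite{Everett}. For smoothed message passing, Meshi et al.\ gave progress bounds and a map to feasible points \cite{Meshi}. Closest to our argument is the work of Lee et al.\ \cite{LPJ,LPBJ}, who applied the plan of \cite{AWR} to exact block updates in pairwise models. They use a transport rounding algorithm to move between the LP polytope and a ``slack polytope.'' A recent general analysis of two-block Bregman projections, based instead on bounds for the dual iterates, is given in \cite{Peyre}.

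Rounding toward the all-$\frac12$ vector is due to Burshtein \cite{Burshtein} and is also used in \cite{KP}. Formula \eqref{eq:tilt} is the familiar linear perturbation of a pairwise independent distribution. What we add is the observation that this one formula supplies both the rounding and the comparison point for the joint LP, together with the identity \eqref{eq:gain}, which also handles an update that is not an exact block maximization.

\subsection{Cyclic Joint LP Decoding}

The solver stores a message $m_{i,j}$ for each $j\in\Nb(i)$. These messages define the \emph{Gibbs configuration}
\begin{equation}
\mu(\pi)=\frac1Z\exp\Bigl(-K_2\Bigl[b(\pi)-\sum_i\sum_{j\in\Nb(i)}m_{i,j}x_i\Bigr]\Bigr),\qquad
w_{j,\B}=\frac1{Z_j}\exp\Bigl(-K_1\sum_{i\in\B}m_{i,j}\Bigr),\label{eq:gibbs}
\end{equation}
where $Z$ and $Z_j$ are normalizing sums. By (A1) and (A2), all its bit marginals lie in $(0,1)$. Step 3 of Algorithm \ref{alg} is the cyclic (``modified'') iteration of \cite{KP}, with the normalization of $\alpha$ and $\beta$ omitted because it cancels in $\gamma_p$. Step 2 specifies when we stop and which feasible point we construct.

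\begin{algorithm}[t]
\caption{Cyclic Iterative Joint LP Decoding}\label{alg}
\begin{itemize}
\item Step 1. Set all $m_{i,j}=0$.
\item Step 2. Let $z$ be the Gibbs configuration and $\rr=\rr(z)$. If $\Vert\rr\Vert\le\epsilon/2$, stop and output the edge probabilities $\tilde{\mathbf{g}}_\epsilon$ and check distributions $\tilde{\mathbf{w}}_\epsilon$ of
\begin{equation}
\tilde z\triangleq(1-\epsilon)z+\epsilon\,u\bigl(-(1-\epsilon)\rr/\epsilon\bigr).\label{eq:round}
\end{equation}
\item Step 3 (one sweep). For $p=1,\ldots,N$ in turn:
\begin{itemize}
\item (i) With $\lambda_{i,e}=\exp(-K_2[b_{i,e}-x(e)\sum_{j\in\Nb(i)}m_{i,j}])$ and $\alpha_0\equiv\beta_N\equiv1$, run the BCJR recursions
\[
\alpha_i(k)=\sum_{e\in\T_i:\,s'(e)=k}\alpha_{i-1}(s(e))\lambda_{i,e},\qquad
\beta_{i-1}(k)=\sum_{e\in\T_i:\,s(e)=k}\lambda_{i,e}\beta_i(s'(e)),
\]
and let
\[
\gamma_p=\ln\frac{\sum_{e\in\T_p:\,x(e)=0}\alpha_{p-1}(s(e))\lambda_{p,e}\beta_p(s'(e))}{\sum_{e\in\T_p:\,x(e)=1}\alpha_{p-1}(s(e))\lambda_{p,e}\beta_p(s'(e))}.
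\]
\item (ii) For $j\in\Nb(p)$, let
\[
M_{p,j}=\frac1{K_1}\ln\frac{1-l_{p,j}}{1+l_{p,j}},\qquad l_{p,j}=\prod_{i\in\Nb(j)\setminus p}\tanh\frac{K_1m_{i,j}}2.
\]
\item (iii) For all $j\in\Nb(p)$, set
\begin{equation}
m_{p,j}=M_{p,j}+\gamma_p/K_1.\label{eq:update}
\end{equation}
\end{itemize}
\item Step 4. Return to Step 2.
\end{itemize}
\end{algorithm}

\begin{lem}\label{lem:llr}
In the Gibbs configuration, $\mu(e_i=e)=\alpha_{i-1}(s(e))\lambda_{i,e}\beta_i(s'(e))/Z$, and
\[
\gamma_p=\ln\frac{1-f_p}{f_p},\qquad K_1(m_{p,j}-M_{p,j})=\ln\frac{1-q_{p,j}}{q_{p,j}}.
\]
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

In particular, Step 2 needs one BCJR pass and never lists the paths.

Since $\gamma_p$ depends on the messages $m_{p,j}$, rule \eqref{eq:update} has two readings, and we treat both. Primes will denote values after an update. Note that $M_{p,j}$ does not depend on the messages of bit $p$.
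\begin{itemize}
\item The \emph{exact update} solves \eqref{eq:update} as a system of equations. This is the block maximization analyzed in \cite{KP}. Because $\gamma_p'=\gamma_p-K_2\sum_j(m'_{p,j}-m_{p,j})$, it amounts to using
\[
\gamma_p'=\frac{\gamma_p+K_2\sum_{j\in\Nb(p)}(m_{p,j}-M_{p,j})}{1+|\Nb(p)|K_2/K_1}
\]
in place of $\gamma_p$. By Lemma \ref{lem:llr}, it makes $q'_{p,j}=f'_p$ for all $j\in\Nb(p)$.
\item The \emph{one-pass update} uses the old value of $\gamma_p$, as the pseudocode of \cite{KP} does. It makes $q'_{p,j}=f_p$ for all $j\in\Nb(p)$.
\end{itemize}

\subsection{Convergence Analysis}

First, we show that the trellis and the checks come to agree.

\begin{lem}\label{lem:agree}
Use the exact update with any $K_1,K_2>0$, or the one-pass update with $K_1>d_vK_2>0$. If Step 3 is repeated indefinitely, then the residual of the Gibbs configuration tends to zero.
\end{lem}
\begin{IEEEproof}
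Consider the softened dual objective
\[
D\triangleq-\frac1{K_2}\ln Z-\frac1{K_1}\sum_j\ln Z_j.
\]
Keeping only the terms $\pi=\pi^0$ in $Z$ and $\B=\emptyset$ in $Z_j$ shows that $D\le b(\pi^0)$.

Consider an update of bit $p$. Write $f=f_p$, $q_j=q_{p,j}$, and $\Delta_j=m'_{p,j}-m_{p,j}$, where $j$ ranges over $\Nb(p)$. Summing the weights in \eqref{eq:gibbs} for which bit $p$ equals $x\in\{0,1\}$ gives
\[
Z'f'(x)=\exp\Bigl(K_2x\sum_j\Delta_j\Bigr)Zf(x),\qquad Z_j'q_j'(x)=\exp(-K_1x\Delta_j)\,Z_jq_j(x).
\]
The $\Delta_j$ therefore cancel from $D'-D$, and for both values of $x$,
\[
D'-D=\frac1{K_2}\ln\frac{f'(x)}{f(x)}+\frac1{K_1}\sum_j\ln\frac{q_j'(x)}{q_j(x)}.
\]
Substituting $q_j'=f'$ or $q_j'=f$ and averaging with weights $f'(x)$, we get
\begin{equation}
D'-D=\kappa_p\,\KL(f'\Vert f)+\frac1{K_1}\sum_j\KL(f'\Vert q_j),\label{eq:gain}
\end{equation}
where $\kappa_p=1/K_2$ for the exact update and $\kappa_p=1/K_2-|\Nb(p)|/K_1$ for the one-pass update. In both cases $c\triangleq\min\{1/K_1,\kappa_1,\ldots,\kappa_N\}$ is positive. Let $\tau_t$ be the largest of $|f'-f|$ and the $|f'-q_j|$ at the $t$-th update. By Pinsker's inequality, $D'-D\ge2c\tau_t^2$. Since $D$ is bounded above, $\tau_t\to0$.

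An update does not change the conditional distributions of $\mu$ and $w_j$ given bit $p$. So it moves each probability under $\mu$ by at most $|f'-f|\le\tau_t$, and each probability under $w_j$ by at most $|q_j'-q_j|\le2\tau_t$. Every entry of the residual thus moves by at most $3\tau_t$. Also, $|r_{p,j}|\le2\tau_t$ just before the update. Any $N$ consecutive updates visit every bit, so just before update $t$ we have
\begin{equation}
\max_{i,j}|r_{i,j}|\le3(\tau_t+\cdots+\tau_{t+N-1}),\label{eq:drift}
\end{equation}
which tends to zero.
\end{IEEEproof}

Next, we show that approximate agreement implies approximate optimality, however large the messages are.

\begin{lem}\label{lem:cost}
Let $0<\epsilon<1$, and let $z=(\mu,\mathbf{w})$ be a Gibbs configuration whose residual satisfies $\Vert\rr\Vert\le\epsilon/2$. Then $\tilde z$ in \eqref{eq:round} is feasible. For any feasible $z^*$, put $z^\circ=(\mu^\circ,\mathbf{w}^\circ)\triangleq(1-\epsilon)z^*+\epsilon\,u(\rr/\epsilon)$. Then
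\begin{equation}
b(\tilde z)-b(z^*)\le\frac L{K_1}+\frac{H(\mu)-H(\mu^\circ)}{K_2}+2\epsilon\bn.\label{eq:cost}
\end{equation}
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lem:u}, both mixtures are defined, $\rr(\tilde z)=0$, and $\rr(z^\circ)=\rr$. Apply Gibbs' inequality to each distribution in \eqref{eq:gibbs} and add. This shows that $z$ minimizes
\[
b(y)+\sum_{i,j}m_{i,j}\,r_{i,j}(y)-\frac{H(\nu)}{K_2}-\sum_j\frac{H(v_j)}{K_1}
\]
over all configurations $y=(\nu,\mathbf{v})$. Compare $z$ with $z^\circ$. They have the same residual, so the terms containing the messages cancel. Since $0\le\sum_jH(v_j)\le L$, we obtain
\begin{equation}
b(z)-\frac{H(\mu)}{K_2}\le b(z^\circ)-\frac{H(\mu^\circ)}{K_2}+\frac L{K_1}.\label{eq:compare}
\end{equation}
Finally, $b(\tilde z)\le b(z)+\epsilon\bn$ and $b(z^\circ)\le b(z^*)+\epsilon\bn$.
\end{IEEEproof}

These two lemmas give the main result.

\begin{thm}\label{thm:main}
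Assume (A1) and (A2), and let $0<\epsilon<1$. Use the exact update with any $K_1,K_2>0$, or the one-pass update with $K_1>d_vK_2>0$.
\begin{itemize}
\item[(a)] Algorithm \ref{alg} stops after finitely many sweeps. Its output $(\tilde{\mathbf{g}}_\epsilon,\tilde{\mathbf{w}}_\epsilon)$ is feasible for Problem-P and Problem-PS, and its cost $\tilde P_\epsilon$ satisfies
\[
0\le\tilde P_\epsilon-P^*\le\frac L{K_1}+\frac{N\ln O}{K_2}+2\epsilon\bn.
\]
\item[(b)] There are $K_0$ and $\epsilon_0>0$, depending only on the code, the trellis, and the branch metrics, such that if $K_1,K_2\ge K_0$ and $\epsilon\le\epsilon_0$, then
\[
0\le\tilde P_\epsilon-P^*\le\delta N,\qquad\delta\triangleq\frac{(1-R+\bar\Nb)\ln2}{K_1}+\frac{\ln O}{K_2N}+\frac{2\epsilon\bn}N.
\]
In that case the objective of Problem-PS at the output is within $2\delta N$ of its minimum.
\end{itemize}
In particular, \eqref{eq:KP} holds for all such $K_1,K_2,\epsilon$, and $\delta$ can be made smaller than any given positive number.
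\end{thm}
\begin{IEEEproof}
The algorithm stops by Lemma \ref{lem:agree}. Its output is feasible by Lemma \ref{lem:cost}, so $\tilde P_\epsilon=b(\tilde z)\ge P^*$. Take an optimal $z^*$ in \eqref{eq:cost}. There are at most $O^N$ paths, so $H(\mu)-H(\mu^\circ)\le N\ln O$. This proves (a).

For (b), take $z^*$ to be an optimal configuration nearest to $\tilde z$, and let $K_1,K_2\to\infty$ and $\epsilon\to0$ in any admissible way. By (a), $b(\tilde z)\to P^*$. The feasible configurations form a compact set, so $\tilde z-z^*\to0$. Also $z-\tilde z\to0$ and $z^\circ-z^*\to0$, because $\epsilon\to0$. Hence $\mu-\mu^\circ\to0$, and $H(\mu)-H(\mu^\circ)\to0$ by uniform continuity. Since $O\ge2$ by (A2), this difference is at most $\ln O$ beyond some thresholds $K_0$ and $\epsilon_0$. Then \eqref{eq:cost} and \eqref{eq:L} give the stated bound. The entropy term subtracted in Problem-PS always lies in $[0,\delta N]$, which gives the claim about that problem.
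\end{IEEEproof}

The proof is now complete. We add two remarks on the parameters.

\begin{rem}
Part (b) uses a weak form of the fact that entropic regularization approaches the optimal face of an LP rapidly \cite{CSM,Weed}. The requirement that $K_2$ be large, which is also in the theorem of \cite{KP}, cannot be dropped for this construction. The reason is that the iteration rewards the entropy of the whole path, and not only that of one section.

For an example, take one check on $N=3$ bits, a one-state trellis with $b_{i,e}=x(e)$, and $K_2=1$. Then $P^*=0$ and $O=2$. Let $\mu^*$ have independent bits of mean $a=1/(1+\exp(1))$. Let $w^*$ give mass $a/2$ to each pair and the rest to $\emptyset$, so that $z^*$ is feasible. Here $\mathbb{E}_\nu[b(\pi)]-H(\nu)$ equals $\KL(\nu\Vert\mu^*)$ up to a constant, and \eqref{eq:compare} reads $\KL(\mu\Vert\mu^*)\le\KL(\mu^\circ\Vert\mu^*)+L/K_1$. As $K_1\to\infty$ and $\epsilon\to0$, we get $\mu\to\mu^*$ and $\tilde P_\epsilon\to3a>0.8$, whereas $\delta N\to\ln2<0.7$.
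\end{rem}

\begin{rem}
The proof also bounds the running time. Let $G\triangleq\bn+L/K_1+N\ln O/K_2$. The initial value of $D$ is at least $b(\pi^0)-G$, so $\sum_t\tau_t^2\le G/(2c)$. One of the first $T$ sweeps contributes at most $G/(2cT)$ to this sum. By \eqref{eq:drift} and the Cauchy--Schwarz inequality, $\Vert\rr\Vert\le3d_c\sqrt{NG/(2cT)}$ at the start of that sweep. Under the hypotheses of Theorem \ref{thm:main}, the algorithm therefore stops within $\lceil18d_c^2NG/(c\epsilon^2)\rceil$ sweeps. We do not claim that this is sharp.
\end{rem}

\section{Conclusions}\label{sec:concl}

We have given a direct proof that the cyclic joint LP decoder of Kim and Pfister yields a nearly optimal feasible point in finitely many steps, for finite branch metrics and checks of degree at least three. Identity \eqref{eq:gain} forces the residual to vanish, and formula \eqref{eq:tilt} turns a small residual into feasibility and a cost bound. Because the messages cancel, the unspecified constant in the original estimate disappears. As in \cite{KP}, the result concerns the cyclic schedule. It does not cover the faster schedule that runs one BCJR pass for all $N$ bit updates.

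\appendix[Proof of Lemma \ref{lem:llr}]

By \eqref{eq:gibbs}, $Z\mu(\pi)=\prod_i\lambda_{i,e_i}$. By induction, $\alpha_i(k)$ is the total weight of the partial paths through sections $1,\ldots,i$ that end in state $k$. Likewise, $\beta_i(k)$ is the total weight of those through sections $i+1,\ldots,N$ that start in $k$. This gives the formulas for $\mu(e_i=e)$ and $\gamma_p$.

For a check $j\in\Nb(p)$, put $\xi_i=\exp(-K_1m_{i,j})$. Let $A_0$ and $A_1$ be the sums of $\prod_{i\in S}\xi_i$ over the even and the odd subsets $S$ of $\Nb(j)\setminus p$. Then $A_0\pm A_1=\prod_{i\in\Nb(j)\setminus p}(1\pm\xi_i)$, so $l_{p,j}=(A_0-A_1)/(A_0+A_1)$ and $\exp(K_1M_{p,j})=A_1/A_0$. Hence
\[
\frac{1-q_{p,j}}{q_{p,j}}=\frac{A_0}{\xi_pA_1}=\exp\bigl(K_1(m_{p,j}-M_{p,j})\bigr).
\]

\end{document}
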